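# A Local Sandwich Algorithm with the Optimal Convergence Rate in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a convex function of one variable, the Sandwich algorithm cuts the domain into intervals, treats them independently, and attains the optimal error $O(1/n^2)$. We show that the same can be done for any fixed number $d$ of variables. A convex cell is halved by a hyperplane whose normal is a difference of two subgradients. With $n$ cells the uniform error is $O(n^{-2/d})$, which is optimal, and no smoothness is assumed. Our main rule uses $2d+1$ evaluations per cell. It requires the function to be convex on a fixed enlargement of the domain; for Lipschitz functions on a cube this requirement can be removed.

The rule also adapts to the individual function. If $\int\sqrt{\det\nabla^2h}>0$, its number of cells is asymptotically within a constant factor of the best convex partition. For every function, its number of cells for error $\varepsilon$ is within a factor $\varepsilon^{-o(1)}$ of the best partition into simplices.

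Finally, we show that square quadrisection, under a mild condition on its local error estimate, approximates Lipschitz convex functions of two variables with error $O(1/n)$. Rote had asked whether the known bound $O(\log n/n)$ is tight.

*Key words:* Sandwich algorithm, piecewise linear approximation, binary space partition, anisotropic refinement.

## 1 Introduction

Let $h$ be a convex function on a convex body $\Omega\subset\mathbb R^d$. An *evaluation* of $h$ at a point returns the value and some subgradient. The *local Sandwich algorithm* maintains a partition of $\Omega$ into convex *cells*, starting with $\Omega$ itself. Each cell $C$ carries a tangent plane $\ell_C$ of $h$ and an error bound $\lambda(C)$ such that

$$\ell_C\le h\le \ell_C+\lambda(C)\quad\text{on } C. \tag{1}$$

In one step we take a cell with the largest error bound, and a partition rule names a vector $q$. We cut the cell by the hyperplane that lies midway between its two supporting hyperplanes with normal $q$. The two halves never exchange information again. The maximum of the planes $\ell_C$ is a convex lower approximation with the same error.

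We study two partition rules.

(i) *The diameter rule.* Let $\lambda(C)$ be the supremum of $(x-y)\cdot(p_x-p_y)$, where $x,y$ are interior points of $C$ and $p_x,p_y$ are subgradients at these points. Take $q=p_x-p_y$ for a pair that attains at least half of the supremum. Let $\ell_C$ be a tangent plane at any interior point.

(ii) *The axis rule.* Choose a point $z\in C$, and choose $u_1,\dots,u_d\in C-C$ with the largest absolute determinant. Put $v_i=2d\,u_i$ and evaluate $h$ at $z$ and at the points $z\pm v_i$. Let $\delta(C)$ be the largest of the second differences
$$h(z+v_i)-2h(z)+h(z-v_i).$$
Let $q$ be the difference of the subgradients at the two ends of an axis that attains it. Set $\lambda(C)=\delta(C)$ and let $\ell_C$ be the tangent plane at $z$. If the parent of $C$ has a smaller error bound, keep the parent's bound and plane instead.

For $d=1$ both rules bisect intervals. The diameter rule looks only inside the cell, but it requires an approximate maximization. The axis rule is explicit, but it evaluates $h$ in an enlarged copy of the cell. We therefore make the following **standing assumptions**. For the diameter rule, $h$ is convex and Lipschitz on $W:=\Omega$. For the axis rule, $h$ is finite and convex on an open convex set $W\supset\Omega+2d(\Omega-\Omega)$.

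Our main result is that both rules reach the error $O(n^{-2/d})$ with $n$ cells (theorem 1). We also compare them with the best partition for the given function (theorems 2 and 3).

**Motivation of the problem.** Rote [1992] proved the quadratic convergence of four partition rules for functions of one variable. He identified the obstacle in higher dimensions: no natural decomposition into independent subproblems is at hand, and one is left with updating a global convex hull and a global intersection of halfspaces. Functions of several variables arise, for instance, as value functions of parametric and multicriteria linear programs. For them a local algorithm has clear advantages. It can run in parallel, it can refine only a region of interest, and its cuts form a search tree for the approximation.

The local method mentioned by Rote is the square quadrisection of Sonnevend [1983] for $d=2$. Its known error bound is $O(\log n/n)$, and Rote asked whether this is the true worst case. We show that the logarithm can be removed. For $d\ge3$, however, no method based on axis-parallel boxes has the optimal order, so the directions of the cuts must be learned from the function.

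**Previous and related results.** For one variable, the convergence rate of interval bisection is due to Sonnevend [1984] and to Burkard, Hamacher, and Rote [1991]. The existence of approximations with error $O(n^{-2/d})$ is classical (Dudley [1974], Bronshtein and Ivanov [1975]). Kamenev's adaptive methods attain this order by maintaining a global polytope (see Lotov, Bushenkov, and Kamenev [2004]). Arya, da Fonseca, and Mount [2017] built a search structure of optimal size and logarithmic depth from overlapping Macbeath regions. Arya, Arya, da Fonseca, and Mount [2022] bounded the total number of faces of an approximating polytope. What is new in theorem 1 is that a greedy recursive partition attains the optimal order.

The closest result of that kind is due to Mirebeau and Cohen [2012]. They proved that greedy bisection of triangles is asymptotically optimal up to a constant factor, in all $L^p$ norms, for strictly convex $C^2$ functions of two variables. Theorem 2 is a counterpart for the maximum norm, with different rules, in every dimension and without smoothness or strict convexity. The integral that occurs there also governs the best approximation of smooth convex bodies (Gruber [1993]). For one variable, Rote [1992] and Daskalakis, Diakonikolas, and Yannakakis [2016] compared Sandwich algorithms with the optimum for each function.

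**Overview of the paper.** Section 2 attaches a set of slopes to every cell and proves a volume inequality for pairs of points and slopes. Section 3 contains the convergence theorem, and section 4 the comparison with best partitions. Section 5 treats simplicial cells, functions given only on a cube, and convex bodies. Section 6, which can be read independently, deals with quadrisection. Section 7 lists open problems.

The letters $c$ and $K$ denote positive constants that depend only on $d$ and may change from line to line. We write $|X|$ for the volume of a set in its ambient space, and $B$ for the unit ball.

## 2 Duality and the sets of slopes

Let $h^*(p)=\sup_{x\in W}\,(x\cdot p-h(x))$ be the conjugate of $h$. The *gap*

$$D(x,p)=h(x)+h^*(p)-x\cdot p$$

is the vertical distance at $x$ between $h$ and its highest affine minorant of slope $p$. It is nonnegative and convex in each argument, and it vanishes exactly when $p$ is a subgradient at $x$. Whenever the terms are finite,

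$$(x-y)\cdot(p-\tilde p)=D(x,\tilde p)+D(y,p)-D(x,p)-D(y,\tilde p). \tag{2}$$

The gap is unchanged by affine substitutions of the variable and by adding affine functions to $h$, provided that the slopes are transformed accordingly.

We associate a compact convex set $G(C)$ of slopes with each cell. It is used only in the analysis.

- For the diameter rule, $G(C)$ is the closed convex hull of the subgradients at interior points of $C$.
- For the axis rule, $G(C)$ is the convex hull of all $p$ such that $D(x,p)\le\lambda(C)$ for some $x\in C$.

We write $w(C,q)=\max_{x,y\in C}q\cdot(x-y)$ for the width of $C$ with respect to $q$.

**Lemma 1** *Both rules satisfy (1) and have the following properties.*

(P1) *If $C'$ is a child of $C$, then $G(C')\subset G(C)$ and $\lambda(C')\le\lambda(C)$.*

(P2) *$D(x,p)\le4\lambda(C)$ for all $x\in C$ and $p\in G(C)$.*

(P3) *If $\lambda(C)>0$, the normal $q$ of the cut can be scaled so that $q\in G(C)-G(C)$ and $w(C,q)\ge\lambda(C)/(2d)$.*

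*The axis rule also satisfies*

(P4) *$D(y,p)\le2D(x,p)+2\lambda(C)$ for all $x,y\in C$ and all $p$.*

*Proof:* (P1) is immediate from the definitions. For the diameter rule, (2) gives
$$D(y,p_x)\le(x-y)\cdot(p_x-p_y)\le\lambda(C).$$
By convexity and continuity this proves (1) and (P2). Property (P3) is part of the rule.

Now consider the axis rule. By Cramer's rule and the maximality of the determinant, every vector of $C-C$ has coordinates in $[-1,1]$ in the basis $u_1,\dots,u_d$. Hence the enlarged cell $\hat C=C+(C-C)$ lies in the convex hull of the points $z\pm v_i$.

The difference between $h$ and its tangent plane at $z$ is convex and nonnegative. Its values at $z+v_i$ and $z-v_i$ add up to at most $\delta(C)$, so it is at most $\delta(C)$ on $\hat C$. The enlarged cells are nested. Therefore (1) holds on all of $\hat C$, also when the bound is inherited.

For $x,y\in C$ we have $2x-y\in\hat C$. If $h^*(p)$ is finite, it follows that
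$$D(y,p)+D(2x-y,p)-2D(x,p)=h(y)+h(2x-y)-2h(x)\le2\lambda(C).$$
This proves (P4), and (P2) follows by convexity in $p$.

For (P3), let $v_i$ be the selected axis and let $p_0,p_\pm$ be the subgradients at $z$ and $z\pm v_i$. Put $s=(p_+-p_-)\cdot v_i$. Then
$$D(z,p_+)+D(z,p_-)=s-\delta(C).$$
Thus $s\ge\delta(C)\ge\lambda(C)$, and both gaps are at most $s$. With $\alpha=\lambda(C)/s$, the two slopes $(1-\alpha)p_0+\alpha p_\pm$ therefore belong to $G(C)$. Their difference $q$ satisfies $q\cdot u_i=\lambda(C)/(2d)$. ■

From (2) and (P2) we get

$$|u\cdot q|\le8\lambda(C)\qquad\text{for } u\in C-C,\ q\in G(C)-G(C). \tag{3}$$

For one variable, the number of intervals is governed by $\sqrt{L\Delta/\varepsilon}$, where $L$ is the length and $\Delta$ the range of slopes. The next lemma is the source of this square root in higher dimensions.

**Lemma 2** *Let $1\le k\le d$, and let $U,V\subset\mathbb R^k$ have finite measure. Let $a$ and $b$ be measurable real functions such that*
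$$\varphi(x,p)=a(x)+b(p)-x\cdot p\ge0\quad\text{on } U\times V.$$
*Then, for every $\eta>0$,*
$$\bigl|\{(x,p)\in U\times V:\varphi(x,p)\le\eta\}\bigr|\le K\eta^{k/2}\sqrt{|U|\,|V|}.$$

*Proof:* Fix a smooth function $\psi_0\ge0$ that equals $1$ on $[0,1]$ and has its support in $(-1,2)$. Write $\psi_0(t)=\int\chi_0(s)e^{ist}\,ds$, where $\chi_0$ decreases rapidly. Put
$$\psi(t)=\sum_{j=0}^k(-1)^j\binom kj\psi_0(t+2j)=\int\chi(s)e^{ist}\,ds,\qquad\chi(s)=(1-e^{2is})^k\chi_0(s).$$
For $t\ge0$ we have $\psi(t)=\psi_0(t)$. Since $\varphi\ge0$, the volume in question is at most
$$\iint_{U\times V}\psi(\varphi/\eta)\,dx\,dp=\int\chi(s)\iint_{U\times V}e^{isa(x)/\eta}\,e^{isb(p)/\eta}\,e^{-isx\cdot p/\eta}\,dx\,dp\,ds.$$
By the Cauchy–Schwarz inequality and Plancherel's theorem, the inner double integral has absolute value at most $(2\pi\eta/|s|)^{k/2}\sqrt{|U|\,|V|}$. Finally, $\int|\chi(s)|\,|s|^{-k/2}ds$ is finite because $\chi$ vanishes to order $k$ at $0$. ■

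## 3 The convergence rate of the two rules

Consider the tree that results when every cell with $\lambda>0$ is cut. For a cell $C$, let $\mathcal P(C,\eta)$ be the partition of $C$ obtained by cutting as long as $\lambda>\eta$. We put
$$\lambda_0=\lambda(\Omega),\qquad N(\varepsilon)=\#\mathcal P(\Omega,\varepsilon).$$

By John's theorem, every cell has affine coordinates in which $B\subset C\subset dB$. We fix such *round coordinates* for each cell. In them, $G(C)$ has diameter at most $4\lambda(C)$, by (3).

We begin with a crude bound.

**Lemma 3** *There is an integer $t=t(d)$ such that $\lambda$ is at least halved within any $t$ generations. In particular, if $R\ge1$ and $\lambda(C)\le R\eta$, then $\#\mathcal P(C,\eta)\le(2R)^t$.*

*Proof:* Let $C_0\supset C_1\supset\cdots$ be a path in the tree. Use round coordinates of $C_0$ and scale $h$ so that $\lambda(C_0)=1$. Consider the indices with $\lambda(C_i)>1/2$. The normals $q_i$ given by (P3) lie in $4B$, and the widths $w_i=w(C_i,q_i)$ lie between $1/(4d)$ and $8$.

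If $i<j$ and $|q_i-q_j|\le1/(32d^2)$, then
$$w_j\le w(C_j,q_i)+2d\,|q_i-q_j|\le\frac{w_i}2+\frac1{16d}\le\frac34w_i.$$
So a set of diameter $1/(32d^2)$ contains $q_i$ for only a bounded number of indices. A bounded number of such sets covers $4B$. ■

The plan is as follows. A cell for which $|C|\,|G(C)|$ is comparable to $\lambda(C)^d$ uses up a definite share of the volume in lemma 2, so there are few such cells. In any other cell, $G(C)$ is nearly contained in a hyperplane. All later cuts have normals in $G(C)-G(C)$, and so for a long time the algorithm behaves there as if there were fewer variables.

To measure this, let $\theta_k(C)$ be the smallest number such that, in round coordinates of $C$, the set $G(C)$ lies within this distance of a $k$-dimensional affine subspace. Thus $\theta_0\ge\theta_1\ge\dots\ge\theta_d=0$.

The next two lemmas will be used twice, and we prove both versions together. Call a set $M\subset\Omega$ *$\varepsilon$-flat* if
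$$D(y,p)\le2D(x,p)+(4d+6)\varepsilon\qquad\text{for all } x,y\in M,\ p\in G(\Omega). \tag{4}$$
The two settings are these.

(a) Either rule is used, all cells are *counted*, and $\gamma=1/2$.

(b) The axis rule is used, only cells that meet a given $\varepsilon$-flat set $M$ are *counted*, and $\gamma>0$ is arbitrary. Here we require $\eta\ge\varepsilon$.

In both settings the parent of a counted cell is counted.

**Lemma 4** *For all $\tau>0$ and $R\ge1$ there is a number $\sigma(\tau,R)>0$, depending otherwise only on $d$, with the following property. Let $1\le k\le d$, and suppose that*
$$\lambda(C_0)\le R\eta,\qquad\theta_k(C_0)\le\sigma(\tau,R)\,R\eta.$$
*Then at most $K\tau^{-k}R^{k\gamma}$ counted cells $C\in\mathcal P(C_0,\eta)$ satisfy $\theta_{k-1}(C)>\tau\eta$.*

*Proof:* Call these cells *fat*. Scale $h$ so that $R\eta=1$. Below, "for small $\sigma$" refers to a bound that depends only on $d$, $\tau$, and $R$.

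*Step 1: a large determinant.* Let $C$ be fat, and use its round coordinates. We can choose $p_0,\dots,p_k\in G(C)$ one after another so that each $p_j$ with $j\ge1$ has distance more than $\tau\eta$ from the affine hull of its predecessors. Put $q_j=p_j-p_0$. Gram–Schmidt orthonormalization of $q_1,\dots,q_k$ gives vectors $u_1,\dots,u_k\in B\subset C-C$. The matrix $(u_i\cdot q_j)$ is triangular, and
$$|\det(u_i\cdot q_j)|>(\tau\eta)^k. \tag{5}$$
Its entries do not depend on the coordinates. By (3) they are at most $8\eta$ in absolute value.

*Step 2: projection.* From now on we use round coordinates of $C_0$. After a rotation and the addition of a linear function to $h$, the set $G(C_0)$ lies within distance $\sigma$ of $\mathbb R^k\times\{0\}$. Write vectors as $x=(x',x'')$ with $x'=\pi x\in\mathbb R^k$. On $C_0\times G(C_0)$ we have $|x''|\le d$ and $|p''|\le\sigma$.

Replacing $u_i\cdot q_j$ by $u_i'\cdot q_j'$ changes each entry by at most $4d\sigma$. For small $\sigma$, (5) therefore gives
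$$|\det(u_1',\dots,u_k')|\,|\det(q_1',\dots,q_k')|\ge\tfrac12(\tau\eta)^k.$$
A convex set that contains $k$ segments contains their Minkowski average. Hence $|\pi C|\ge k^{-k}|\det(u_1',\dots,u_k')|$, and similarly for $\pi G(C)$. It follows that
$$|\pi C|\,|\pi G(C)|\ge c(\tau\eta)^k. \tag{6}$$
Since $G(C_0)$ has diameter at most $4$, we also get $|\pi C|\ge c(\tau\eta)^k$.

*Step 3: the projections hardly overlap.* Two different cells of $\mathcal P(C_0,\eta)$ are separated by the cut $q\cdot x=\alpha$ of their last common ancestor, and this ancestor has $\lambda>\eta$. By (P1) and (P3), $|q|\ge\eta/(4d^2)$ and $|q''|\le2\sigma$. So $|q'|\ge\eta/(8d^2)$ for small $\sigma$. The intersection of the two projected cells lies in the slab $|q'\cdot x'-\alpha|\le2d\sigma$, whose half-width is at most $\rho=16d^3\sigma/\eta$.

For a fat cell $C$, let $U_C$ be the set of centers of all balls of radius $2\rho$ that lie in $\pi C$. These sets are pairwise disjoint. The surface area of $\pi C$ is bounded because $\pi C$ is a convex subset of a ball of radius $d$. Hence $|\pi C\setminus U_C|\le K\rho$, and $|U_C|\ge|\pi C|/2$ for small $\sigma$. By (6), the sets
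$$U_C\times\pi G(C) \tag{7}$$
are pairwise disjoint and each has volume at least $c(\tau\eta)^k$.

*Step 4: the available volume.* On $\pi C_0$ and $\pi G(C_0)$ define
$$a(x')=\min\{h(x):x\in C_0,\ \pi x=x'\},$$
$$b(p')=d\sigma+\min\{h^*(p):p\in G(C_0),\ \pi p=p'\},$$
and let $\varphi(x',p')=a(x')+b(p')-x'\cdot p'$. Since $|x''\cdot p''|\le d\sigma$, we have, for small $\sigma$,
$$0\le\varphi(x',p')\le D(x,p)+2d\sigma\le D(x,p)+\eta\qquad\text{on } C_0\times G(C_0).$$

In setting (a), the sets (7) lie in $\{\varphi\le5\eta\}$. By lemma 2 their total volume is at most $K\eta^{k/2}$. Their number is therefore at most $K\tau^{-k}\eta^{-k/2}=K\tau^{-k}R^{k/2}$.

In setting (b), let $U$ be the union of the sets $\pi C$, and $V$ the union of the sets $\pi G(C)$, over all fat cells. Let $C,\tilde C$ be fat, $y\in C$, and $p\in G(\tilde C)$. Choose $x\in C\cap M$ and $\tilde x\in\tilde C\cap M$. Applying (P2), (4), and (P4) in turn, we get
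$$D(\tilde x,p)\le4\eta,\qquad D(x,p)\le(4d+14)\eta,\qquad D(y,p)\le(8d+30)\eta.$$
So $\varphi\le K\eta$ on the whole product $U\times V$. Lemma 2 gives $|U|\,|V|\le K\eta^{k/2}\sqrt{|U|\,|V|}$, that is, $|U|\,|V|\le K\eta^k$. The sets (7) lie in $U\times V$, so there are at most $K\tau^{-k}$ of them. ■

Now we remove the restriction to fat cells, by induction on the number of variables that matter.

**Lemma 5** *For $k=0,\dots,d$ there are a constant $A_k$ and a positive function $\tau_k(R)$ of $R\ge1$, both depending only on $d$ and $\gamma$, with the following property. If*
$$\lambda(C_0)\le R\eta,\qquad\theta_k(C_0)\le\tau_k(R)\,R\eta,$$
*then $\mathcal P(C_0,\eta)$ has at most $A_kR^{k\gamma}$ counted cells.*

*Proof:* By (P3), $\lambda(C_0)\le8d^2\theta_0(C_0)$. So for $k=0$ we can take $\tau_0(R)=1/(8d^2R)$ and $A_0=1$, because then $C_0$ is not cut at all.

Let $k\ge1$. Choose $r\ge2$ with $A_{k-1}\le r^\gamma/2$, and put $\tau=\tau_{k-1}(r)$. These two numbers do not depend on $R$. Define $J$ by $r^J\le R<r^{J+1}$, and set
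$$\eta_j=R\eta\,r^{-j},\qquad\tau_k(R)=\min_{0\le j\le J}\sigma(\tau,r^j).$$
Let $n_j$ be the number of counted cells in $\mathcal P(C_0,\eta_j)$. Then $n_0\le1$.

Let $j<J$, and consider a counted cell $C\in\mathcal P(C_0,\eta_j)$. If $\theta_{k-1}(C)\le\tau\eta_j$, the induction hypothesis applies, and $C$ contributes at most $A_{k-1}r^{(k-1)\gamma}\le r^{k\gamma}/2$ to $n_{j+1}$. By lemma 4 there are at most $K\tau^{-k}r^{jk\gamma}$ other counted cells. By lemma 3 each of them contributes at most $(2r)^t$. Therefore
$$n_{j+1}\le\tfrac12r^{k\gamma}n_j+K(2r)^t\tau^{-k}r^{jk\gamma}.$$
It follows that $n_jr^{-jk\gamma}\le1+2K(2r)^t\tau^{-k}$ for all $j\le J$. Passing from $\eta_J$ to $\eta$ costs one more factor $(2r)^t$. The resulting constant $A_k$ is independent of $R$. ■

**Theorem 1** *Use the diameter rule or the axis rule, under the standing assumptions, and let $0<\varepsilon\le\lambda_0$. Then*
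$$N(\varepsilon)\le K(\lambda_0/\varepsilon)^{d/2}.$$
*More precisely, with $L=|\Omega|$ and $\Delta=|G(\Omega)|$,*
$$N(\varepsilon)\le K\sqrt{\frac{L\Delta}{\varepsilon^d}}+K\left(\frac{\lambda_0}\varepsilon\right)^{d/2-1/4}. \tag{8}$$
*The tree of cuts has depth at most $t\lceil\log_2(\lambda_0/\varepsilon)\rceil$.*

*Proof:* The first bound is lemma 5 in setting (a) with $k=d$, since $\theta_d=0$. The depth bound is lemma 3.

For (8) we redo the last step of the induction. Choose $r\ge2$ with
$$A_{d-1}r^{(d-1)/2}\le r^{d/2-1/4}. \tag{9}$$
Put $\tau=\tau_{d-1}(r)$, $\eta_j=\lambda_0r^{-j}$, and $n_j=N(\eta_j)$. Define
$$Z(\eta)=\eta^{-d/2}\,\bigl|\{(x,p)\in\Omega\times G(\Omega):D(x,p)\le4\eta\}\bigr|.$$
A cell $C\in\mathcal P(\Omega,\eta_j)$ with $\theta_{d-1}(C)>\tau\eta_j$ satisfies $|C|\,|G(C)|\ge c(\tau\eta_j)^d$, by (5) with $k=d$. The products $C\times G(C)$ have disjoint interiors. So by (P2) there are at most $KZ(\eta_j)\eta_j^{-d/2}$ such cells.

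We apply lemma 3 to these cells and lemma 5 with $k=d-1$ to the others. For $y_j=n_j\eta_j^{d/2}$ this gives
$$y_{j+1}\le r^{-1/4}y_j+KZ(\eta_j). \tag{10}$$
Lemma 2 says that $Z(\eta)\le K\sqrt{L\Delta}$. Hence $y_j\le r^{-j/4}\lambda_0^{d/2}+K\sqrt{L\Delta}$. Taking the first $j$ with $\eta_j\le\varepsilon$ proves (8). ■

**Corollary 1** *If a cell with the largest error bound is always cut first, then the error with $n$ cells is at most $K\lambda_0n^{-2/d}$. At that point the axis rule has made at most $(2d+1)(2n-1)$ evaluations.*

*Proof:* For any $\varepsilon$, no cell with $\lambda\le\varepsilon$ is cut while a cell with $\lambda>\varepsilon$ remains. So the error is at most $\varepsilon$ as soon as $n\ge N(\varepsilon)$. The tree has $2n-1$ nodes. ■

## 4 Comparison with the best partition

Let $N^*(\varepsilon)$ be the least number of closed convex subsets that cover $\Omega$ in such a way that on each of them $\ell\le h\le\ell+\varepsilon$ for some affine function $\ell$. Clearly $N^*(\varepsilon)\le N(\varepsilon)$.

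By Alexandrov's theorem (see Evans and Gariepy [1992]), a convex function has a second-order Taylor expansion at almost every interior point. We write $\nabla^2h$ for the matrix of its quadratic term, and we put
$$I(h)=\int_\Omega\sqrt{\det\nabla^2h(x)}\,dx.$$

**Theorem 2** *For both rules, under the standing assumptions,*
$$c\,I(h)\le\liminf_{\varepsilon\to0}\varepsilon^{d/2}N^*(\varepsilon)\le\limsup_{\varepsilon\to0}\varepsilon^{d/2}N(\varepsilon)\le K\,I(h).$$

Thus the order in theorem 1 cannot be improved. If $I(h)>0$, the algorithm is asymptotically optimal for this particular $h$, up to a factor that depends only on $d$.

*Proof:* We start with the upper bound. By (10) it suffices to show that $\limsup_jZ(\eta_j)\le K\,I(h)$. We have $Z(\eta_j)=\int_\Omega g_j$, where
$$g_j(x)=\eta_j^{-d/2}\,\bigl|\{p\in G(\Omega):D(x,p)\le4\eta_j\}\bigr|.$$
Let $x$ be an interior point with a second-order expansion, and let $H$ be $\nabla^2h(x)$ plus a positive multiple of the identity. If $D(x,p)\le4\eta_j$, then
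$$(p-\nabla h(x))\cdot u\le4\eta_j+\tfrac12u^THu$$
for all $u$ in a neighborhood of $0$ that does not depend on $j$ or $p$. For large $j$ we may use all $u$ with $u^THu=8\eta_j$. This confines $p$ to an ellipsoid of volume $K\eta_j^{d/2}\sqrt{\det H}$. Letting the added multiple tend to zero, we obtain
$$\limsup_jg_j(x)\le K\sqrt{\det\nabla^2h(x)}.$$
By Egorov's theorem, the positive part of $g_j-K\sqrt{\det\nabla^2h}$ tends to zero uniformly outside a set $U$ of arbitrarily small measure. Lemma 2 gives $\int_Ug_j\le K\sqrt{|U|\Delta}$ for every $j$. The upper bound follows.

For the lower bound, let $x$ be a point where $H=\nabla^2h(x)$ exists and is positive definite. Suppose that $\ell\le h\le\ell+\varepsilon$ on a convex set $C$ containing $x$ and $x+u$. Then
$$2\varepsilon\ge h(x)-2h(x+u/2)+h(x+u)=\tfrac14u^THu+o(|u|^2).$$
For small $\varepsilon$ this excludes $u^THu=9\varepsilon$. By convexity, $C-x$ lies inside this ellipsoid, and so $|C|\le K\varepsilon^{d/2}/\sqrt{\det H}$.

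Let $C_\varepsilon(x)$ be the first set of an optimal cover that contains $x$. Then $N^*(\varepsilon)\ge\int_\Omega dx/|C_\varepsilon(x)|$, and Fatou's lemma completes the proof. ■

When $I(h)=0$, far fewer than $\varepsilon^{-d/2}$ cells may suffice. The axis rule then still finds the best exponent that simplices can achieve.

**Theorem 3** *Use the axis rule, under the standing assumptions, and let $0<\varepsilon\le\lambda_0$. Suppose that $\Omega$ is the union of $m$ simplices, on each of which $\ell\le h\le\ell+\varepsilon$ for some affine function $\ell$. Then, for every $\gamma>0$,*
$$N(\varepsilon)\le K_\gamma\,m\,(\lambda_0/\varepsilon)^\gamma,$$
*where $K_\gamma$ depends only on $d$ and $\gamma$.*

*Proof:* Consider one of the simplices, with vertices $s_i$ and barycentric coordinates $\beta_i(x)$. For $p\in G(\Omega)$ we have $0\le D(s_i,p)\le4\lambda_0$ and
$$D(x,p)\le\sum_i\beta_i(x)D(s_i,p)\le D(x,p)+\varepsilon.$$
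Classify the points of the simplex by the integers $\lfloor\log_2(\beta_i(x)+\varepsilon/\lambda_0)\rfloor$. There are at most $(3+\log_2(\lambda_0/\varepsilon))^{d+1}$ classes. If $x$ and $y$ are in the same class, then $\beta_i(y)\le2\beta_i(x)+\varepsilon/\lambda_0$ for all $i$. Therefore
$$D(y,p)\le2D(x,p)+2\varepsilon+4(d+1)\varepsilon,$$
and so every class is $\varepsilon$-flat.

Apply lemma 5 in setting (b), with $k=d$ and with $\gamma/(2d)$ in place of $\gamma$. It shows that each class meets at most $A_d(\lambda_0/\varepsilon)^{\gamma/2}$ cells of $\mathcal P(\Omega,\varepsilon)$. Summing over the classes and the simplices proves the theorem. ■

For example, if $h$ is piecewise linear with finitely many pieces and $\Omega$ is a polytope, the error decreases faster than every power of $1/n$. The factor $(\lambda_0/\varepsilon)^\gamma$ cannot be replaced by a constant. For $h(x)=|x-1/3|$ on $[0,1]$ two intervals suffice, whereas bisection needs a number of steps of order $\log(1/\varepsilon)$.

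## 5 Simplices, cubes, and convex bodies

**Simplicial cells.** A cell may gain a facet with every cut. Occasional triangulation prevents this without changing the rate.

Let $\Omega$ be a simplex, and let $\eta_j=\lambda_0r^{-j}$. In phase $j\ge1$ we cut every simplex until all its pieces have $\lambda\le\eta_j$. Then we replace each piece by the simplices of its barycentric subdivision. They are treated as children of that piece.

**Theorem 4** *If $r$ is a sufficiently large constant depending on $d$, this variant produces nested partitions of $\Omega$ into simplices, not necessarily face to face. The number of simplices needed for error $\varepsilon$ satisfies (8) and the upper bounds $K(\lambda_0/\varepsilon)^{d/2}$ of theorem 1 and $K\,I(h)$ of theorem 2. With the axis rule, the total number of evaluations and arithmetic operations is $O((\lambda_0/\varepsilon)^{d/2})$.*

*Proof:* Lemma 1 holds for the new children with the same proof. In setting (a), lemmas 3 to 5 use only (P1)–(P3), so they apply to the tree of cuts below each simplex.

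By lemma 3, a piece has at most $f=d+1+t\lceil\log_2r\rceil$ facets. Its barycentric subdivision has at most $f^d$ simplices. Since $f^d$ grows only like a power of $\log r$, we can choose $r$ so that (9) holds with the additional factor $f^d$ on the left.

Then (10) holds with $n_j$ equal to the number of simplices after phase $j$. Both (8) and the asymptotic bound follow from (10). Also $L\Delta\le K\lambda_0^d$, as one sees in round coordinates, and this gives the first bound of theorem 1.

All cells now have bounded complexity, and the largest determinant in the axis rule is attained at differences of vertices. Hence each cell costs a bounded number of operations. ■

**Functions given only on a cube.** The evaluations outside the domain can be avoided.

**Corollary 2** *Let $h$ be convex on $[0,1]^d$ with a known Lipschitz constant $\Lambda$, and let $0<\varepsilon\le\Lambda$. After a subdivision that depends only on $d$ and $\Lambda/\varepsilon$, the axis rule yields a Sandwich approximation with error $\varepsilon$ from at most $K(\Lambda/\varepsilon)^{d/2}$ evaluations, all inside the cube.*

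*Proof:* Let $\rho=\varepsilon/(4\Lambda\sqrt d)$. The homothety from the cube onto $[\rho,1-\rho]^d$ changes values of $h$ by at most $\varepsilon/4$. So it suffices to reach the error $\varepsilon/2$ on the smaller cube.

Divide $[\rho,1/2]$ at the points $\rho(1+1/(4d))^j$, and divide $[1/2,1-\rho]$ symmetrically. The products of these intervals are at most $K\log^d(2\Lambda/\varepsilon)$ boxes $\Omega_i$, and $\sum_i\sqrt{|\Omega_i|}\le K$. Each set $\Omega_i+2d(\Omega_i-\Omega_i)$ lies in the open unit cube. We run the algorithm on every box.

For the analysis, extend $h$ to a convex $\Lambda$-Lipschitz function on $W=\mathbb R^d$. Then $G(\Omega_i)\subset\Lambda B$ and $\lambda(\Omega_i)\le K\Lambda$. Summing (8) over the boxes proves the claim. ■

**Convex bodies.** Let $X$ be a convex body in the unit ball of $\mathbb R^{d+1}$. Maximizing a linear function over $X$ is an evaluation of its support function, which is defined everywhere. Apply the axis rule to this function on each facet of $[-1,1]^{d+1}$.

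Let $X_{\rm in}$ be the convex hull of the maximizers found, and let $X_{\rm out}$ be the intersection of the supporting halfspaces found. By the proof of (1), the support functions of both polytopes lie between $\ell_C$ and $\ell_C+\lambda(C)$ on every cell $C$. All points of these facets have norm at least $1$. Hence $O(n)$ optimizations give polytopes $X_{\rm in}\subset X\subset X_{\rm out}$ at Hausdorff distance $O(n^{-2/d})$. Neither polytope has to be computed during the algorithm.

## 6 Square quadrisection

Axis-parallel boxes cannot give the optimal order when $d\ge3$. Take $h=|\xi|$ on $[0,1]^d$, where $\xi=x_1+\dots+x_d-d/2$. A box on which $\ell\le h\le\ell+\varepsilon$ lies in $\{\xi\ge-\varepsilon\}$ or in $\{\xi\le\varepsilon\}$. So it meets the slab $\{|\xi|\le\varepsilon\}$ only in a corner of volume at most $(2\varepsilon)^d/d!$. The slab has volume of order $\varepsilon$, and thus $c\,\varepsilon^{-(d-1)}$ boxes are needed.

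For $d=2$ this obstruction disappears. Square quadrisection starts with $[0,1]^2$ and quarters a square $Q$ as long as a local error estimate $e(Q)$ exceeds $\varepsilon$. We take the scheme from Rote's description of Sonnevend's algorithm, which does not specify the estimate. We therefore treat every estimate that satisfies
$$e(Q)\le\kappa\,s\,\Delta(\kappa Q) \tag{11}$$
for some constant $\kappa\ge1$. Here $s$ is the side of $Q$, and $\kappa Q$ is the concentric square of side $\kappa s$. The number $\Delta(\kappa Q)$ is the diameter of the set of subgradients at points of $\kappa Q\cap[0,1]^2$. At boundary points we admit only subgradients whose norm is at most the Lipschitz constant.

Condition (11) is the analog of the one-dimensional bound "length times slope difference". It holds, for example, for the largest distance on $Q$ between a tangent plane at the center and the bilinear interpolant of the four corner values.

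**Theorem 5** *Let $h$ be convex and $\Lambda$-Lipschitz on $[0,1]^2$, and assume (11). Then at most $K_\kappa\Lambda/\varepsilon$ dyadic squares, of all sizes together, satisfy $e(Q)>\varepsilon$. Thus square quadrisection reaches the error $O(\Lambda/n)$ with $n$ squares.*

*Proof:* In this proof the constants may depend on $\kappa$. Extend $h$ to the plane by $x\mapsto\min_y(h(y)+\Lambda|x-y|)$. This extension is convex and $\Lambda$-Lipschitz, and it retains all admitted subgradients. Let the measure $\mu$ be its Laplacian. We may assume $\mu\ne0$, since otherwise $h$ is affine and $e=0$.

*Step 1: growth of $\mu$.* Let $F(r)$ be the mean of $h$ on the circle of radius $r$ about a point $y$. Jensen's formula for subharmonic functions states that $\mu(B(y,r))=2\pi rF'_+(r)$ for the closed disk $B(y,r)$. Since $h$ is convex on every ray, $F$ is convex. Hence
$$\mu(B(y,r))/r\quad\text{is nondecreasing in } r\text{ and at most } 2\pi\Lambda. \tag{12}$$
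Convexity of $F$ also gives $F(r)-F(0)\le\mu(B(y,r))/(2\pi)$.

Let $g\ge0$ be $h$ minus a tangent plane at $y$. The mean of $g$ on $B(y,r)$ is at most $\mu(B(y,r))/(2\pi)$. A convex function is bounded at any point by its mean on a disk about that point. Thus $g\le K\mu(B(y,r))$ on $B(y,r/2)$. Its subgradients on $B(y,r/4)$ therefore have norm at most $K\mu(B(y,r))/r$.

*Step 2: weighted masses.* Define
$$\omega_s(x,y)=(1+|x-y|/s)^{-3},\qquad m_s(x)=\int\omega_s(x,y)\,d\mu(y).$$
Call $Q$ *bad* if $e(Q)>\varepsilon$. Apply step 1 at the center $x_Q$ of a bad square, with $r=4\kappa s$. By (11),
$$m_s(x_Q)\ge\varepsilon':=c\,\varepsilon.$$
We have $m_s(y)=\int_0^\infty3(1+v)^{-4}\mu(B(y,sv))\,dv$. So (12) shows that $m_s(y)$ is finite and that
$$m_{2s}(y)\ge2m_s(y). \tag{13}$$
The triangle inequality gives
$$m_s(x)\ge\omega_s(x,y)\,m_s(y)\qquad\text{for all } x,y. \tag{14}$$

*Step 3: counting.* The number of bad squares equals
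$$\int\sum_{Q\text{ bad}}\frac{\omega_s(x_Q,y)}{m_s(x_Q)}\,d\mu(y),$$
where $s$ is the side of $Q$ in each term. Fix $y$ and a bad square, and write $\omega=\omega_s(x_Q,y)$ and $m=m_s(y)$. The corresponding term is at most $\omega/\varepsilon'$. By (14) it is also at most $1/m$. By (14) with the two points exchanged, $\omega\le m/\varepsilon'$. These three inequalities bound the term by
$$\frac{\omega^{3/4}}{\varepsilon'}\,\min\left\{\frac m{\varepsilon'},\frac{\varepsilon'}m\right\}^{1/4}.$$

For a fixed side $s$, the sum of $\omega^{3/4}$ over the dyadic squares in $[0,1]^2$ is at most $K(1+|y|)^{-9/4}$, because $9/4>2$. By (13), the sum of the last factor over $s=1,\frac12,\frac14,\dots$ is bounded by two geometric series. Hence the number of bad squares is at most
$$\frac K\varepsilon\int(1+|y|)^{-9/4}\,d\mu(y)\le\frac{K\Lambda}\varepsilon,$$
where the last inequality uses (12). ■

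Counting each size separately gives $O(\Lambda/\varepsilon)$ bad squares per size, and hence an extra logarithm. Inequality (13) is what prevents the same mass from paying for many sizes.

## 7 Concluding remarks

**The relation to other proofs.** The recurrence in lemma 5 follows an idea from Chazelle's [1993] hierarchical cuttings: one kind of cell is charged to a global quantity, and the other kind multiplies at a lower rate. The enlarged cells and the classes in theorem 3 are modeled on Macbeath regions (see Bárány and Larman [1988]). The passage to the limit in theorem 2 parallels the treatment of floating bodies by Schütt and Werner [1990], with lemma 2 supplying the uniform integrability. Lemma 2 is related to the classical $L^2$ bound for the Laplace transform; we have not seen it in this form.

**The constants.** The constants produced by lemma 5 grow very quickly with $d$. Unlike the simplicial variant, the two basic rules contain no parameter taken from the proof, so their actual constants may be much smaller. We have made no numerical experiments.

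**Open problems.** Our cuts always halve a width. We do not know whether the optimal rate survives if one cuts where two tangent planes meet, as the maximum error rule does for one variable. It is also open whether the factor $(\lambda_0/\varepsilon)^\gamma$ in theorem 3 can be replaced by a power of $\log(\lambda_0/\varepsilon)$.

## References

R. Arya, S. Arya, G. D. da Fonseca, and D. M. Mount [2022]
Optimal bound on the combinatorial complexity of approximating polytopes, *ACM Trans. Algorithms* **18**; arXiv:1910.14459.

S. Arya, G. D. da Fonseca, and D. M. Mount [2017]
Optimal approximate polytope membership, *Proc. 28th ACM-SIAM Symposium on Discrete Algorithms*, 270–288.

I. Bárány and D. G. Larman [1988]
Convex bodies, economic cap coverings, random polytopes, *Mathematika* **35**, 274–291.

E. M. Bronshtein and L. D. Ivanov [1975]
The approximation of convex sets by polyhedra, *Siberian Math. J.* **16**, 852–853.

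R. E. Burkard, H. W. Hamacher, and G. Rote [1991]
Sandwich approximation of univariate convex functions with an application to separable convex programming, *Naval Research Logistics* **38**, 911–924.

B. Chazelle [1993]
Cutting hyperplanes for divide-and-conquer, *Discrete Comput. Geom.* **9**, 145–158.

C. Daskalakis, I. Diakonikolas, and M. Yannakakis [2016]
How good is the Chord algorithm?, *SIAM J. Comput.* **45**, 811–858.

R. M. Dudley [1974]
Metric entropy of some classes of sets with differentiable boundaries, *J. Approx. Theory* **10**, 227–236.

L. C. Evans and R. F. Gariepy [1992]
*Measure Theory and Fine Properties of Functions*, CRC Press.

P. M. Gruber [1993]
Asymptotic estimates for best and stepwise approximation of convex bodies I, *Forum Math.* **5**, 281–297.

A. V. Lotov, V. A. Bushenkov, and G. K. Kamenev [2004]
*Interactive Decision Maps*, Kluwer.

J.-M. Mirebeau and A. Cohen [2012]
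Greedy bisection generates optimally adapted triangulations, *Math. Comp.* **81**, 811–837.

G. Rote [1992]
The convergence rate of the Sandwich algorithm for approximating convex functions, *Computing* **48**, 337–361.

C. Schütt and E. Werner [1990]
The convex floating body, *Math. Scand.* **66**, 275–290.

G. Sonnevend [1983]
An optimal sequential algorithm for the uniform approximation of convex functions on $[0,1]^2$, *Appl. Math. Optim.* **10**, 127–142.

G. Sonnevend [1984]
Sequential algorithms of optimal order global error for the uniform recovery of functions with monotone $(r-1)$ derivatives, *Analysis Mathematica* **10**, 311–335.
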